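\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{pf}{\par\noindent{\bf Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{A trace criterion for the global solvability of randomly rotated weighted complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chi, Gowda, and Tao proved that the weighted horizontal linear complementarity problem on a Euclidean Jordan algebra is solvable for all weights and right-hand sides when $\{A,B\}$ is an ${\bf R}_0$-pair of nonzero degree. We study this condition for the pair $\{AU,BU\}$, where $U$ is a uniformly random orthogonal transformation of an algebra of dimension $N$. Call $\{A,B\}$ \emph{mean monotone} if one of its Cayley transforms has trace zero and mean square singular value less than one. If this holds with a fixed margin and the transform has bounded norm, then the rotated pair has degree $\pm1$ except with probability exponentially small in $N$. If $A$ and $B$ have bounded norms and miss the condition by a fixed margin, measured by a least squares defect, then for almost every right-hand side the problem with zero weight is solvable only with exponentially small probability. The bounds depend on the algebra only through $N$. For $\mu I+W$, where $W$ has independent centered Gaussian entries of variance $1/N$, global solvability has the sharp threshold $\mu=1/\sqrt2$, which is half of the threshold for monotonicity. On $\R^N$, all Pareto eigenvalues of $W$ converge in probability to $-1/\sqrt2$.
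\end{abstract}

\section{Introduction}

Let $V$ be a Euclidean Jordan algebra of dimension $N$ with symmetric cone $V_+$ \cite{FK}. Given linear transformations $A$ and $B$ on $V$, a weight $w\in V_+$, and $q\in V$, the {\it weighted horizontal linear complementarity problem} wHLCP$(A,B,w,q)$ asks for $x,y\in V$ with
\begin{equation}\label{whlcp}
x\geq0,\quad y\geq0,\quad x\circ y=w,\quad Ax+By=q.
\end{equation}
Weighted problems were introduced by Potra \cite{Potra}. For $w=0$ we write HLCP$(A,B,q)$, and HLCP$(-M,I,q)$ is the linear complementarity problem LCP$(M,q)$. We call $\{A,B\}$ {\it globally solvable} if (\ref{whlcp}) has a solution for every $(w,q)\in V_+\times V$.

Existence results are available under monotonicity \cite{Yoshise} and copositivity \cite{Gowda} assumptions. Chi, Gowda, and Tao \cite{CGT} proved that every ${\bf R}_0$-pair of nonzero degree is globally solvable. Their theorem raises two questions. Which pairs have nonzero degree, and how far is this condition from being necessary? In the worst case the picture is complicated already on $\R^N$. The degree can be exponentially large \cite{Morris,Stewart}, there are ${\bf Q}$-matrices of degree zero, and no simple description of ${\bf Q}$-matrices is known \cite{CPS}.

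We show that the typical case has a simple answer. Fix $\{A,B\}$ and put it in random position relative to the cone, that is, consider $\{AU,BU\}$ with $U$ uniformly distributed on the orthogonal group of $V$. For an LCP, this replaces $M$ by a random member of its orthogonal similarity class. When $r>0$ and $A-rB$ is invertible, the {\it Cayley transform} of the pair is
\begin{equation}\label{cayley}
C_r:=-(A-rB)^{-1}(A+rB).
\end{equation}
Monotonicity says that all singular values of $C_r$ are at most one. We call the pair {\it mean monotone} if, for some $r$,
$$\tr(C_r)=0\quad\mbox{and}\quad\tr(C_r^*C_r)<N.$$
Our results are as follows. In each of them the exceptional probability is exponentially small in $N$, uniformly over all algebras.
\begin{itemize}
\item[$\bullet$] If the pair is mean monotone with a fixed margin and $\|C_r\|$ is bounded, then the rotated pair is an ${\bf R}_0$-pair of degree $\pm1$, and so is globally solvable (Theorem \ref{exist}). If $w=0$ or $V=\R^N$, then for given $w$ and almost every given $q$ the solution is also unique (Theorem \ref{unique}).
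\item[$\bullet$] If $\|A\|$ and $\|B\|$ are bounded and the {\it defect} of the pair, a least squares measure of the failure of mean monotonicity, is bounded away from zero, then for almost every given $q$ the rotated problem with $w=0$ has no solution (Theorem \ref{nonexist}). Almost every pair either is mean monotone or has positive defect.
\item[$\bullet$] Let $W$ be a centered Gaussian transformation from the elliptic ensemble, with off-diagonal variance $1/N$ and correlation $\gamma\in(-1,1]$ between transposed entries. Then global solvability for $M=\mu I+W$ has a sharp threshold at $\mu=(1+\gamma)/\sqrt2$. On $\R^N$, all Pareto eigenvalues of $W$ are close to $-(1+\gamma)/\sqrt2$ (Theorem \ref{gauss}).
\end{itemize}
Thus, under the stated margins and norm bounds, the degree condition of \cite{CGT} is both necessary and sufficient for all but an exponentially small fraction of rotations. The case $\mu=\gamma=0$ says that a standard LCP with independent centered Gaussian data is solvable with exponentially small probability, although its expected number of solutions is exactly one.

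Counting complementary cones by symmetry is classical in the average case analysis of pivoting methods \cite{Smale,Megiddo}. Phase transitions for randomly rotated cones are known for {\it convex} feasibility problems \cite{ALMT,MT}, and we use the conic geometry of those papers. The number $(1+\gamma)/\sqrt2$ appears in Bunin's nonrigorous cavity analysis of random Lotka--Volterra systems \cite{Bunin}, whose saturated equilibria solve an LCP; see also \cite{Ros}, where typical and expected numbers of equilibria are compared by the replica method. The rigorous treatments in \cite{CEN,AHMN} work under positive definiteness, which here means $\mu>\sqrt{2(1+\gamma)}$. By a result of Montanari and Richard \cite{MR}, the threshold for strict copositivity on $\R^N$ is $\sqrt{1+\gamma}$. This already gives our existence statement when $V=\R^N$ and $\gamma=1$. For $\gamma=0$, the thresholds for monotonicity, copositivity on $\R^N$, and global solvability are $\sqrt2$, $1$, and $1/\sqrt2$. Trace-free transforms and their mean square singular values also govern the message passing iterations of \cite{MaPing,RSF}. Those results follow one trajectory, whereas a statement about the degree or about nonexistence has to control all solutions.

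A first moment count does not detect the threshold, since in the Gaussian model on $\R^N$ the expected number of solutions is one for every $\mu$. Our main step is to show that the bisector $\xi$ of the angle between $x$ and $y$ behaves like a uniformly random unit vector, for all solutions at once. The reason is that $\xi$ is correlated with a fixed axis of the cone, and the rotated axis is uniformly distributed. Traces then enter as the values of quadratic forms at $\xi$.

Section 2 collects background material, and Section 3 introduces mean monotone pairs and the defect. The result on bisectors is proved in Section 4. Sections 5, 6, and 7 treat existence, nonexistence, and uniqueness. Section 8 deals with Gaussian transformations.

\section{Preliminaries}

Throughout, $N=\dim V\geq2$, $U$ is Haar distributed on the orthogonal group $O(V)$, and $g$ is a standard Gaussian vector in $V$. For a linear transformation $T$ on $V$, we write $T^*$ for the adjoint, $\|T\|$ for the operator norm, and
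$$\tau(T):=\frac1N\tr(T),\qquad\|T\|_2:=\tau(T^*T)^{1/2}.$$
The orthogonal projection onto a subspace $E$ is $P_E$, and the metric projection onto a closed convex cone $K$ is $\Pi_K$. Let $z^+:=\Pi_{V_+}z$ and $z^-:=z^+-z$. Since $V_+$ is self-dual, $z^-=(-z)^+$. For $x,y\geq0$, the conditions $x\circ y=0$ and $\ip xy=0$ are equivalent, and they hold exactly when $(x,y)=(z^+,z^-)$ for $z=x-y$. Hence, with
$$\Phi_K(z):=A\,\Pi_Kz+B(\Pi_Kz-z),$$
the solutions of HLCP$(AU,BU,q)$ correspond to those of $\Phi_{UV_+}(z)=q$ through $z=U(x-y)$.

\subsection{Degree theory}

Following \cite{CGT}, $\{A,B\}$ is an ${\bf R}_0$-pair if HLCP$(A,B,0)$ has only the zero solution. In that case, $\deg(A,B)$ is the index at the origin of
$$\Theta(x,y):=\big(x-(x-y)^+,\ Ax+By\big).$$
We use the following result \cite[Theorem 1]{CGT}: {\it if $\{A,B\}$ is an ${\bf R}_0$-pair and $\deg(A,B)\neq0$, then the solution set of} (\ref{whlcp}) {\it is nonempty and compact for all $(w,q)\in V_+\times V$.}

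\begin{proposition}\label{normal}
Let $\{A,B\}$ be an ${\bf R}_0$-pair and $r>0$. Then $\deg(A,B)$ equals, up to sign, the index at the origin of $z\mapsto Az^++rBz^-$.
\end{proposition}

\begin{pf}
The map $(s,z)\mapsto(s+z^+,s+z^-)$ is a homeomorphism of $V\times V$, with inverse $(x,y)\mapsto(x-(x-y)^+,x-y)$. Its composition with $\Theta$ is
$$(s,z)\mapsto\big(s,\ (A+B)s+Az^++Bz^-\big).$$
Shrinking the term $(A+B)s$ to zero, and then scaling $B$ to $rB$, creates no new zeros. The product formula for the index gives the result.
\end{pf}

\subsection{Concentration of measure}

The symbols $c$ and $c_0$ denote positive absolute constants that may change from line to line. Unless stated otherwise, $O(\cdot)$ hides an absolute constant. For $0<\eta\leq1$, an event is {\it $\eta$-rare} if its probability is at most $c_0\exp(-c\eta^2N)$. In proving such a bound we may multiply $\eta$ by an absolute constant, and we may assume that $\eta$ is small and $\eta^2N$ is large. We need three known facts; see \cite{Ledoux} for the first two.
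\begin{itemize}
\item[(F1)] If $\phi$ is $1$-Lipschitz, then $\phi(g)$ has variance at most one and $\Pr(|\phi(g)-\Ex\phi(g)|>t)\leq2\exp(-t^2/2)$.
\item[(F2)] If $\theta$ is uniform on the unit sphere of a space of dimension $k\geq2$ and $\phi$ is $1$-Lipschitz, then $\Ex\exp\big(ck(\phi(\theta)-\Ex\phi(\theta))^2\big)\leq2$.
\item[(F3)] If $E$ is a subspace with $\dim E\leq(\frac12-\eta)N$, then the event $E\cap UV_+\neq\{0\}$ is $\eta$-rare. This is \cite[Theorem I]{ALMT}, since a self-dual cone has statistical dimension $N/2$.
\end{itemize}

\subsection{Polyhedral cones}

A pointed polyhedral cone $K$ with nonempty interior will be called {\it admissible} if
$$\|\Pi_Kz-z^+\|\leq\|z\|/\sqrt N\quad\mbox{for all }z\in V.$$
Take the cones generated by the first $j$ terms of a dense sequence in $V_+$. Their projections converge to $\Pi_{V_+}$ pointwise and, being $1$-Lipschitz, uniformly on bounded sets. Discarding finitely many of them, we obtain a sequence $K_j$ of admissible cones, which we fix for the rest of the paper.

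Let $F$ be a face of an admissible cone $K$, let $E_F$ be its span, and let $F^\diamond$ be the intersection of the dual cone of $K$ with $E_F^\perp$. The {\it cell} of $F$ is
$$R_F:=\ri F-\ri F^\diamond.$$
The cells are open and disjoint, and their closures cover $V$. On the closure of $R_F$ we have $\Pi_K=P_{E_F}$. The numbers $p_F:=\Pr(g\in R_F)$ add up to one. Note that $0\in\ri F$ only if $F=\{0\}$, and $0\in\ri F^\diamond$ only if $F=K$.

The next result provides the axis mentioned in the Introduction.

\begin{proposition}\label{axis}
There are a unit vector $a\in V$ and a number $\alpha\in[1/\sqrt8,1]$ with the following property. Let $K$ be admissible, $x_0:=\Pi_Kg$, and $y_0:=x_0-g$. Outside an $\eta$-rare event, $x_0$ and $y_0$ are nonzero, $g$ lies in a cell $R_F$ with $|\dim F-N/2|\leq\eta N$, and
$$\Big|\frac{\ip a{x_0}}{\|x_0\|}-\alpha\Big|\leq\eta,\qquad\Big|\frac{\ip a{y_0}}{\|y_0\|}-\alpha\Big|\leq\eta.$$
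\end{proposition}

\begin{pf}
The vectors $g^+$ and $g^-$ have the same law. So they have a common mean $b$, and $\Ex\|g^\pm\|^2=N/2$. Expand $g^+$ in Hermite polynomials, and let $s_d$ be the mean square norm of the part of degree $d$. Then $s_0=\|b\|^2$ and $\sum_ds_d=N/2$. The linear part is $Tg$, where $\tr T=\Ex\ip{g^+}g=N/2$. Hence $s_1=\tr(T^*T)\geq N/4$ and $\sum_{d\geq2}s_d\leq N/4$. Let $h$ be a standard Gaussian vector having correlation $-1/2$ with $g$. By self-duality,
$$0\leq\Ex\ip{g^+}{h^+}=\sum_d\Big(-\frac12\Big)^ds_d\leq\|b\|^2-\frac N8+\frac N{16}.$$
So $N/16\leq\|b\|^2\leq N/2$. Put $a:=b/\|b\|$ and $\alpha:=\|b\|/\sqrt{N/2}$.

By (F1), outside an $\eta$-rare event,
$$\|g\|\leq2\sqrt N,\qquad\|g^\pm\|=\sqrt{N/2}+O(\eta\sqrt N),\qquad\ip a{g^\pm}=\|b\|+O(\eta\sqrt N).$$
By admissibility, $x_0$ and $y_0$ are then within distance $2$ of $g^+$ and $g^-$. This gives the two inequalities, with $O(\eta)$ in place of $\eta$. The event $g\in R_F$ depends only on the directions of $P_{E_F}g$ and $P_{E_F^\perp}g$. So, given this event, $\|x_0\|^2$ is chi-square with $\dim F$ degrees of freedom. By (F1) again, $\sqrt{\dim F}=\|x_0\|+O(\eta\sqrt N)$ outside an $\eta$-rare event. Rescaling $\eta$ completes the proof.
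\end{pf}

\section{Mean monotone pairs}

When the Cayley transform (\ref{cayley}) is defined, we have
\begin{equation}\label{factor}
Ax+rBy=\tfrac12(A-rB)\big[(x-y)-C_r(x+y)\big].
\end{equation}
A pair is {\it monotone} if $Ax+By=0$ implies $\ip xy\geq0$. Then $A-rB$ is invertible for all $r>0$. As $4\ip xy=\|x+y\|^2-\|x-y\|^2$, (\ref{factor}) shows that monotonicity amounts to $\|C_r\|\leq1$.

\begin{definition}
The pair $\{A,B\}$ is {\rm mean monotone} if there is an $r>0$ such that $A-rB$ is invertible, $\tau(C_r)=0$, and $\|C_r\|_2<1$. The {\rm defect} of an arbitrary pair is
$$\Delta(A,B):=\min\Big\{\|(1-t)A(I+C)+tB(I-C)\|_2:\ 0\leq t\leq1,\ \tau(C)=0,\ \|C\|_2\leq1\Big\}.$$
\end{definition}

Neither notion refers to the cone. For fixed $t$, the minimization over $C$ is a convex least squares problem.

\begin{proposition}\label{defect}
We have $\Delta(A,B)=0$ if and only if $\{A,B\}$ is a limit of mean monotone pairs or one of $A$, $B$ has rank at most $N/2$. Consequently, Lebesgue almost every pair either is mean monotone or has positive defect, and no pair has both properties.
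\end{proposition}

\begin{pf}
For a mean monotone pair, take $C=C_r$ and $t=r/(1+r)$ to get $\Delta=0$. By continuity, the same holds for limits of such pairs. If $E=\ker A$ has dimension $k\geq N/2$, take $t=0$ and $C=(N/k)P_E-I$. The case of $B$ is symmetric.

Conversely, suppose that the value zero is attained at $(t,C)$. If $t=0$, then $X:=I+C$ satisfies $AX=0$, $\tr X=N$, and $\tr(X^*X)\leq2N$. Since $(\tr X)^2\leq\operatorname{rank}(X)\tr(X^*X)$, the rank of $X$ is at least $N/2$, and that of $A$ is at most $N/2$. The case $t=1$ is symmetric. Otherwise, let $r=t/(1-t)$, so that $A+rB=-(A-rB)C$. Choose an invertible $D$ close to $A-rB$ and $s<1$ close to $1$. The equations $A'-rB'=D$ and $A'+rB'=-sDC$ define a mean monotone pair close to $\{A,B\}$.

Finally, the mean monotone pairs form a semialgebraic set, whose boundary therefore has measure zero. The pairs with a singular member also have measure zero.
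\end{pf}

\noindent{\bf Example 1} For the pair $\{-M,I\}$, we have $C_r=(rI+M)^{-1}(rI-M)$. If $M$ is normal with eigenvalues $\lambda_i$, mean monotonicity says that for some $r>0$ different from every $-\lambda_i$,
$$\sum_i\frac{r-\lambda_i}{r+\lambda_i}=0\quad\mbox{and}\quad\sum_i\frac{\operatorname{Re}\lambda_i}{|r+\lambda_i|^2}>0.$$
Let $M$ be self-adjoint, with the eigenvalue $1$ of multiplicity $3N/4$ and the eigenvalue $-15$ of multiplicity $N/4$. Then $C_3$ has eigenvalues $1/2$ and $-3/2$, so $\tau(C_3)=0$ and $\|C_3\|_2^2=3/4$. By Theorem \ref{exist} below, for large $N$ and most $U$, every weighted LCP for $U^*MU$ is solvable. Having a negative eigenvalue, $U^*MU$ is neither monotone nor a ${\bf P}$-transformation. Since $\tau(M)=-3$, (F2) shows that it is rarely copositive.

\medskip
\noindent{\bf Example 2} Let $M$ be self-adjoint with eigenvalues $1$ and $-1$, each of multiplicity $N/2$. If $\tau(C)=0$, the two corresponding diagonal blocks of $C$ have mean diagonal entries $\beta$ and $-\beta$ for some $\beta$. With $s=1-2t$, the diagonal blocks of $-(1-t)M(I+C)+t(I-C)$ have mean diagonal entries $-(s+\beta)$ and $1-s\beta$. So its squared $\|\cdot\|_2$-norm is at least
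$$\tfrac12\big[(s+\beta)^2+(1-s\beta)^2\big]=\tfrac12(1+s^2)(1+\beta^2)\geq\tfrac12,$$
with equality for $t=1/2$ and $C=0$. Thus $\Delta(-M,I)=1/\sqrt2$, and Theorem \ref{nonexist} applies.

\section{The bisector of a solution}

Over a polyhedral cone, each face produces a few candidates for a solution, and these depend only on the span of the face. We formalize this as follows. A {\it rule of size $m$} is a list of Borel maps $z_1,\ldots,z_m$, each assigning a vector of $V$ to every subspace of $V$. Given an admissible cone $K$, a face $F$, and an index $i$, put
$$E:=UE_F,\qquad z:=z_i(E),\qquad x:=P_Ez,\qquad y:=x-z.$$
We say that $(F,i)$, or the vector $z$, is {\it active} if $z\in UR_F$. In that case, $x=\Pi_{UK}z$. The zero vector is never active, and we use it as the value of $z_i(E)$ when there is no candidate. If $x$ and $y$ are nonzero, let
$$u:=\frac x{\|x\|},\qquad v:=\frac y{\|y\|},\qquad\xi:=\frac{u+v}{\sqrt2},\qquad\zeta:=\frac{u-v}{\sqrt2}.$$
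The vectors $\xi$ and $\zeta$ are orthonormal. We call $\xi$ the {\it bisector}.

\begin{proposition}\label{key}
Fix an admissible cone and a rule of size $m$.
\begin{itemize}
\item[$(a)$] Given the subspace $UE_F$, the pair $(F,i)$ is active with probability at most $p_F$.
\item[$(b)$] Fix a linear transformation $Q$ and a vector $p$ with $\|Q\|\leq1$ and $\|p\|\leq1$, and let $0<\eta\leq1$. Outside an event of probability at most $c_0m\exp(-c\eta^2N)$, every active pair satisfies $x\neq0$, $y\neq0$, $|\dim F-N/2|\leq\eta N$, and
$$|\ip\xi{Q\xi}-\tau(Q)|\leq\eta,\qquad|\ip p\xi|\leq\eta.$$
\end{itemize}
\end{proposition}

\begin{pf}
$(a)$ Fix $(F,i)$ and let $k=\dim F$. Write $U=U_0U_1$, where $U_0$ and $U_1$ are independent and Haar distributed on $O(V)$ and $O(E_F)\times O(E_F^\perp)$. Then $E$, $x$, and $y$ depend only on $U_0$. We condition on $U_0$.

If $k$ is $0$ or $N$, then $U^*z$ is zero or has a uniform direction, and the claim follows. Let $0<k<N$. If $x=0$ or $y=0$, the pair is not active. Otherwise, $u':=U^*u$ and $v':=U^*v$ are independent and uniform on the unit spheres of $E_F$ and $E_F^\perp$. So
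\begin{equation}\label{law}
(u',v')\ \mbox{ has the law of the directions of }\ \big(P_{E_F}g,\,-P_{E_F^\perp}g\big).
\end{equation}
The pair is active exactly when $u'\in\ri F$ and $v'\in\ri F^\diamond$. Under (\ref{law}), this corresponds to $g\in R_F$, which proves $(a)$.

$(b)$ Subtracting $\tau(Q)I$, we may assume that $\tau(Q)=0$ and $\|Q\|\leq2$. We first exclude three kinds of active pairs by bounding their expected number. In each case the bound will be $c_0m\exp(-c\eta^2N)$.

The first kind consists of those that violate
\begin{equation}\label{good}
|k-N/2|\leq\eta N,\qquad|\ip a{u'}-\alpha|\leq\eta,\qquad|\ip a{v'}-\alpha|\leq\eta.
\end{equation}
By $(a)$ and (\ref{law}), the probability that $(F,i)$ is of this kind is at most the probability that $g$ lies in $R_F$ and in the exceptional event of Proposition \ref{axis}. Summing over $F$ and $i$ gives the bound. From now on, $N/4\leq k\leq3N/4$.

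The second kind consists of those with $|\tr(P_EQ)|>\eta N$. Let $\theta$ be uniform on the unit sphere of $E$. Then $\theta$ is uniform on the unit sphere of $V$, and $\tr(P_EQ)/k=\Ex[\ip\theta{Q\theta}\mid E]$. By (F2) and Jensen's inequality, the event $|\tr(P_EQ)|>\eta N$ is $\eta$-rare. It depends only on $E$, so $(a)$ and $\sum_Fp_F=1$ give the bound.

For the third kind, condition on $U_0$, $u'$, and $v'$, which determine whether the pair is active. Then $U$ maps $E_F\cap(u')^\perp$ onto $E\cap u^\perp$, and $E_F^\perp\cap(v')^\perp$ onto $E^\perp\cap v^\perp$, by independent uniformly random isometries. Therefore
$$Ua=a_0+a_1+a_2,\qquad a_0:=\ip a{u'}u+\ip a{v'}v,$$
where $a_1$ and $a_2$ are independent and uniform on spheres of radius at most one in $E\cap u^\perp$ and $E^\perp\cap v^\perp$. The conditional mean of $\ip p{Ua}$ is $\ip p{a_0}$. As $\tr Q=0$, the conditional mean of $\ip{Ua}{QUa}$ is
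$$\ip{a_0}{Qa_0}+\|a_1\|^2\,\frac{\tr(P_EQ)-\ip u{Qu}}{k-1}-\|a_2\|^2\,\frac{\tr(P_EQ)+\ip v{Qv}}{N-k-1}.$$
An active pair is of the third kind if one of these two variables differs from its conditional mean by more than $\eta$. Applying (F2) to $a_1$ and then to $a_2$, we see that such a deviation is conditionally $\eta$-rare. Multiplying by $p_F$ and summing gives the bound.

Every remaining active pair satisfies $a_0=\sqrt2\,\alpha\xi+O(\eta)$ by (\ref{good}), and hence
\begin{equation}\label{compare}
\ip{Ua}{QUa}=2\alpha^2\ip\xi{Q\xi}+O(\eta),\qquad\ip p{Ua}=\sqrt2\,\alpha\ip p\xi+O(\eta).
\end{equation}
The left-hand sides of (\ref{compare}) do not depend on $(F,i)$. Without any conditioning, $Ua$ is uniform on the unit sphere of $V$. So, by (F2), both left-hand sides are $O(\eta)$ outside one further $\eta$-rare event. Since $2\alpha^2\geq1/4$, we get $\ip\xi{Q\xi}=O(\eta)$ and $\ip p\xi=O(\eta)$. Rescaling $\eta$ proves $(b)$.
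\end{pf}

For given $A$, $B$, and $q$, the {\it solution rule} is the rule of size one defined by
$$z_1(E):=(AP_E-BP_{E^\perp})^{-1}q$$
when the inverse exists, and by $z_1(E):=0$ otherwise. It allows us to return from polyhedral cones to $V_+$.

\begin{proposition}\label{limit}
Let $\{A,B\}$ be any pair, and let $n_j(U)$ be the number of active pairs of the solution rule for the cone $K_j$. For almost every $q$, with probability one, $\mathrm{HLCP}(AU,BU,q)$ has at most $\liminf_jn_j(U)$ solutions.
\end{proposition}

\begin{pf}
By Fubini's theorem, it suffices to prove the inequality for fixed $U$ and almost every $q$. The map $\Phi_{UV_+}$ is Lipschitz. By Rademacher's theorem and the area formula \cite{EG}, for almost every $q$ it has an invertible derivative at every preimage of $q$. Each preimage is then an isolated solution of index $\pm1$. Since $\Phi_{UK_j}\to\Phi_{UV_+}$ uniformly on bounded sets, any neighborhood of it contains a solution of $\Phi_{UK_j}(z)=q$ for all large $j$.

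On the cell $UR_F$, the map $\Phi_{UK_j}$ equals $AP_E-BP_{E^\perp}$. The images of the cell boundaries, and of the cells on which this linear map is singular, are null sets. Hence, for almost every $q$ and all $j$, every solution of $\Phi_{UK_j}(z)=q$ is an active vector.
\end{pf}

\section{The main existence result}

We begin with a dimension count that will give the ${\bf R}_0$ property.

\begin{proposition}\label{generic}
Suppose that $L:=\{(x,y):Ax+By=0\}$ has dimension $N$ and that $\ip xy$ does not vanish identically on $L$. Then, with probability one, $\mathrm{HLCP}(AU,BU,0)$ has no solution in which both $x$ and $y$ are nonzero.
\end{proposition}

\begin{pf}
In this proof, constants may depend on $V$, $A$, and $B$. The orthonormal pairs in $V$ form a compact manifold of dimension $2N-3$ on which $O(V)$ acts transitively. Let $S_1$ be the set of orthonormal pairs in $V_+\times V_+$. Let $S_2$ be the set of pairs $(x/\|x\|,y/\|y\|)$, where $(x,y)\in L$ and $x,y$ are nonzero and orthogonal. A solution of the stated kind gives a point of $US_1\cap S_2$.

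The set $S_2$ is bounded and semialgebraic of dimension at most $N-2$. So it can be covered by $O(\delta^{2-N})$ balls of radius $\delta$ \cite{YC}. The same holds for $S_1$. Indeed, the map $(u,v,s,t)\mapsto z=su-tv$ on $S_1\times[1,2]^2$ has a Lipschitz inverse, because $su=z^+$ and $tv=z^-$. Thus $l$ points of $S_1$ that are $\delta$-separated give at least $l\delta^{-2}$ points of a bounded subset of $V$ that are $c\delta$-separated, and so $l=O(\delta^{2-N})$.

The probability that $U$ moves a given ball of the cover of $S_1$ so as to meet a given ball of the cover of $S_2$ is $O(\delta^{2N-3})$. Hence $\Pr(US_1\cap S_2\neq\emptyset)=O(\delta)$. Now let $\delta\to0$.
\end{pf}

\begin{theorem}\label{exist}
Let $0<\eps\leq1\leq\Lambda$. Suppose that $\{A,B\}$ has a Cayley transform $C=C_r$ with
$$\tau(C)=0,\qquad\|C\|_2\leq1-\eps,\qquad\|C\|\leq\Lambda.$$
Then, with probability at least $1-c_0N\exp(-c\,\eps^4\Lambda^{-4}N)$, the pair $\{AU,BU\}$ is an ${\bf R}_0$-pair of degree $\pm1$. On this event, $\mathrm{wHLCP}(AU,BU,w,q)$ has a nonempty compact solution set for all $(w,q)\in V_+\times V$.
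\end{theorem}

\begin{pf}
We first verify the ${\bf R}_0$ property. By (\ref{factor}), $L$ consists of the pairs $\big((I+C)h,\,r(I-C)h\big)$ with $h\in V$. On such a pair, $\ip xy=r(\|h\|^2-\|Ch\|^2)$, which is not identically zero since $\|C\|_2<1$. So Proposition \ref{generic} applies. It remains to exclude nonzero vectors of $UV_+$ in $\ker A=\ker(I-C)$ and in $\ker B=\ker(I+C)$. Let $E$ be one of these kernels, of dimension $\beta N$. Then $CP_E=\pm P_E$, and so
$$\beta=\big|\tau\big(C(P_E-\beta I)\big)\big|\leq(1-\eps)\sqrt{\beta(1-\beta)}.$$
This gives $\beta\leq(1-\eps)(1-\beta)$, and hence $\beta\leq\frac12-\frac\eps4$. By (F3), the failure of the ${\bf R}_0$ property is $\eps$-rare.

By Proposition \ref{normal} and (\ref{factor}), when the ${\bf R}_0$ property holds,
$$\deg(AU,BU)=\pm\ind(f,0),\quad\mbox{where}\quad f(z):=z-C(2\Pi_{UV_+}z-z).$$
We compute the index by shrinking $C$ to zero, as is done for absolute value equations in \cite{RT}. First we perturb both $C$ and the cone. For fixed $U$ and $j$, almost every linear transformation $C'$ has the following property: for every face $F$ of $K_j$, the map $C'(2P_{UE_F}-I)$ has distinct eigenvalues and has no real eigenvector on the boundary of $UR_F$. By Fubini's theorem, we can choose $C^{(j)}\to C$ such that $C^{(j)}$ has this property for almost every $U$. Let $\mathcal B_j$ be the event that
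\begin{equation}\label{homotopy}
z=tC^{(j)}(2\Pi_{UK_j}z-z)\quad\mbox{for some }z\neq0\mbox{ and }t\in[0,1].
\end{equation}
We claim that for all large $j$,
\begin{equation}\label{claim}
\Pr(\mathcal B_j)\leq c_0N\exp(-c\,\eps^4\Lambda^{-4}N).
\end{equation}

Consider the rule of size $2N$ that assigns to $E$ the real unit eigenvectors of $C^{(j)}(2P_E-I)$, provided its eigenvalues are distinct. Almost surely, every unit vector satisfying (\ref{homotopy}) is active for this rule. Apply Proposition \ref{key}$(b)$ with $\eta=\eps^2/(32\Lambda^2)$ to $C/\Lambda$, $C^*C/\Lambda^2$, and $CC^*/\Lambda^2$. Outside an event whose probability is bounded as in (\ref{claim}), every active vector has a bisector with
$$|\ip\xi{C\xi}|\leq\frac{\eps^2}{32\Lambda},\qquad\max\big\{\|C\xi\|^2,\|C^*\xi\|^2\big\}\leq(1-\eps)^2+\frac{\eps^2}{32}<\Big(1-\frac\eps2\Big)^2.$$
Suppose that such a vector satisfies (\ref{homotopy}), and let $T:=tC^{(j)}$. For $j$ large, independently of $U$,
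$$|\ip\xi{T\xi}|\leq\frac{\eps^2}{16\Lambda},\qquad\max\big\{\|T\xi\|,\|T^*\xi\|\big\}\leq1-\frac\eps2,\qquad\|T\|\leq2\Lambda.$$
Equation (\ref{homotopy}) reads $x-y=T(x+y)$. With $s:=(\|x\|-\|y\|)/(\|x\|+\|y\|)$, it becomes
$$\zeta+s\xi=T(\xi+s\zeta).$$
The inner product with $\xi$ gives $s\big(1-\ip{T^*\xi}\zeta\big)=\ip\xi{T\xi}$, so $|s|\leq\eps/(8\Lambda)$. The inner product with $\zeta$ then gives
$$1=\ip\zeta{T\xi}+s\ip\zeta{T\zeta}\leq1-\frac\eps2+\frac\eps4<1.$$
This contradiction proves (\ref{claim}).

Outside $\mathcal B_j$, the map $z\mapsto z-C^{(j)}(2\Pi_{UK_j}z-z)$ has index one at the origin, by homotopy invariance. These maps converge to $f$ uniformly on the unit ball. So, if the ${\bf R}_0$ property holds and $\ind(f,0)\neq1$, then $\mathcal B_j$ occurs for all large $j$. By Fatou's lemma, this has probability at most $\liminf_j\Pr(\mathcal B_j)$. The first assertion follows, and the second is a consequence of \cite[Theorem 1]{CGT}.
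\end{pf}

\section{The nonexistence result}

We now turn to pairs with positive defect. Multiplying the linear equation in (\ref{whlcp}) by a scalar, we may normalize the norms of $A$ and $B$.

\begin{theorem}\label{nonexist}
Suppose that $\|A\|\leq1$, $\|B\|\leq1$, and $\Delta(A,B)\geq\eps>0$. Then, for almost every $q\in V$,
$$\Pr\big(\mathrm{HLCP}(AU,BU,q)\mbox{ has a solution}\big)\leq c_0\,\eps^{-2}\exp(-c\,\eps^8N).$$
The same bound holds for the probability that $\{AU,BU\}$ is globally solvable, and for the probability that it is an ${\bf R}_0$-pair of nonzero degree.
\end{theorem}

\begin{pf}
Taking $C=0$ in the definition of the defect shows that $\eps\leq1$. For $t\in[0,1]$, put
$$S_t:=(1-t)A+tB,\qquad D_t:=(1-t)A-tB.$$
Both have norm at most one. By hypothesis, $\|S_t+D_tC\|_2\geq\eps$ whenever $\tau(C)=0$ and $\|C\|_2\leq1$. By the minimax theorem, there is a $Z$ with $\|Z\|_2\leq1$ such that $\tau(Z^*(S_t+D_tC))\geq\eps$ for all these $C$. Minimizing over $C$, we get
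$$\tau(Z^*S_t)-\|D_t^*Z-\lambda I\|_2\geq\eps,\quad\mbox{where}\quad\lambda:=\tau(D_t^*Z)\in[-1,1].$$
Next we truncate $Z$. Let $P$ be the spectral projection of $Z^*Z$ for the interval $[0,16/\eps^2]$. By Markov's inequality, $\|I-P\|_2\leq\eps/4$. Put $Z_t:=ZP$ and
$$H_t:=D_t^*Z_t-\lambda I=(D_t^*Z-\lambda I)P-\lambda(I-P).$$
Then $\tau(Z_t^*S_t)\geq\tau(Z^*S_t)-\eps/4$ and $\|H_t\|_2\leq\|D_t^*Z-\lambda I\|_2+\eps/4$. Hence
\begin{equation}\label{certificate}
\tau(Z_t^*S_t)-\|H_t\|_2\geq\frac\eps2,\qquad\|Z_t\|\leq\frac4\eps,\qquad\|H_t\|\leq\frac5\eps.
\end{equation}

Fix $q\neq0$ and a cone $K_j$, and let $\hat q:=q/\|q\|$. Choose a grid of $O(\eps^{-2})$ points such that every point of $[0,1]$ is within $\eps^2/100$ of it. For each $t$ in the grid, apply Proposition \ref{key}$(b)$ to the solution rule, with $\eta=10^{-4}\eps^4$, the transformations $(\eps/4)Z_t^*S_t$ and $(\eps/5)^2H_t^*H_t$, and the vector $(\eps/4)Z_t^*\hat q$. Outside an event of probability at most $c_0\eps^{-2}\exp(-c\eps^8N)$, every active vector has a bisector that satisfies, for all $t$ in the grid,
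\begin{equation}\label{tests}
\ip{Z_t\xi}{S_t\xi}\geq\tau(Z_t^*S_t)-\frac\eps{100},\qquad\|H_t\xi\|\leq\|H_t\|_2+\frac\eps{20},\qquad|\ip{Z_t\xi}{\hat q}|\leq\frac\eps{100}.
\end{equation}

We show that no active vector can satisfy (\ref{tests}). An active vector has $Ax+By=q$. With $s:=\|y\|/(\|x\|+\|y\|)$, this gives
$$S_s\xi+D_s\zeta=\sqrt2\,\big[(1-s)Au+sBv\big]=\kappa\hat q\quad\mbox{for some }\kappa\in[0,\sqrt2].$$
Let $t$ be the grid point nearest to $s$. Then $\|S_t\xi+D_t\zeta-\kappa\hat q\|\leq2\sqrt2\,\eps^2/100$, and therefore
$$\ip{Z_t\xi}{S_t\xi+D_t\zeta}\leq\frac{\sqrt2\,\eps}{100}+\frac{8\sqrt2\,\eps}{100}<\frac\eps5.$$
On the other hand, $\zeta$ is a unit vector orthogonal to $\xi$. So (\ref{certificate}) and (\ref{tests}) give
$$\ip{Z_t\xi}{S_t\xi+D_t\zeta}=\ip{Z_t\xi}{S_t\xi}+\ip{H_t\xi}\zeta\geq\frac\eps2-\frac\eps{100}-\frac\eps{20}>\frac\eps5,$$
a contradiction.

Thus $\Pr(n_j\geq1)\leq c_0\eps^{-2}\exp(-c\eps^8N)$ for every $j$. Proposition \ref{limit} and Fatou's lemma give the first assertion. The other two follow, because an ${\bf R}_0$-pair of nonzero degree is globally solvable, and a globally solvable pair has a solution for $w=0$ and every $q$.
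\end{pf}

\section{Uniqueness}

On $\R^N$, the solution of (\ref{whlcp}) exists and is unique for all $(w,q)$ only for ${\bf P}$-pairs \cite{CGT}. Example 1 shows that a mean monotone pair need not be a ${\bf P}$-pair in any position. For given data, however, uniqueness is typical.

\begin{theorem}\label{unique}
Fix $w\in V_+$, and suppose that $w=0$ or $V=\R^N$. Then the following hold for almost every $q$.
\begin{itemize}
\item[$(a)$] For any given pair $\{A,B\}$, the expected number of solutions of $\mathrm{wHLCP}(AU,BU,w,q)$ is at most one.
\item[$(b)$] Under the hypotheses of Theorem \ref{exist}, this problem has exactly one solution with probability at least $1-c_0N\exp(-c\,\eps^4\Lambda^{-4}N)$.
\end{itemize}
\end{theorem}

\begin{pf}
Let $n(U)$ be the number of solutions.

$(a)$ Let $w=0$. Proposition \ref{key}$(a)$ gives $\Ex n_j\leq\sum_Fp_F=1$. So $\Ex n\leq1$ by Proposition \ref{limit} and Fatou's lemma.

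Now let $V=\R^N$, and consider the system without sign constraints
\begin{equation}\label{poly}
x_iy_i=w_i\quad(1\leq i\leq N),\qquad AUx+BUy=q.
\end{equation}
The solutions of the first $N$ equations with $(x_i,y_i)\neq(0,0)$ for all $i$ form a smooth manifold of dimension $N$, on which these equations have independent gradients. Their other solutions form a set of smaller dimension. By Sard's theorem, for fixed $U$ and almost every $q$, all real solutions of (\ref{poly}) lie on the manifold and are nonsingular. By B\'ezout's theorem, there are at most $2^N$ of them. Let $D$ be a diagonal matrix with diagonal entries $\pm1$. Each solution $(x,y)$ of wHLCP$(AUD,BUD,w,q)$ gives a solution $(Dx,Dy)$ of (\ref{poly}), and the signs of $Dx+Dy$ determine $D$. Hence $\sum_Dn(UD)\leq2^N$. By Fubini's theorem, for almost every $q$ this holds almost surely. Since $UD$ has the law of $U$, we get $\Ex n\leq1$.

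$(b)$ From $\Pr(n\geq1)+\Pr(n\geq2)\leq\Ex n\leq1$, we obtain $\Pr(n\geq2)\leq\Pr(n=0)$. Now apply Theorem \ref{exist}.
\end{pf}

\section{Gaussian transformations}

Let $G$ have independent standard Gaussian entries in an orthonormal basis of $V$. For $-1<\gamma\leq1$, define
$$W:=\frac{\sqrt{1+\gamma}\,(G+G^*)+\sqrt{1-\gamma}\,(G-G^*)}{2\sqrt N},\qquad\mu_\gamma:=\frac{1+\gamma}{\sqrt2}.$$
The off-diagonal entries of $W$ have variance $1/N$, and $W_{ij}$ and $W_{ji}$ have correlation $\gamma$. For $\gamma=0$ we have $W=G/\sqrt N$, and $\gamma=1$ gives the Gaussian orthogonal ensemble. The law of $W$ is invariant under orthogonal similarity. When $V=\R^N$, a number $\lambda$ is a {\it Pareto eigenvalue} of $W$ if LCP$(W-\lambda I,0)$ has a nonzero solution. Every matrix has at least one \cite{Seeger}.

For these transformations, Proposition \ref{key} locates the threshold directly, without a computation of Cayley transforms.

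\begin{theorem}\label{gauss}
Let $M=\mu I+W$ and $0<\eps\leq1$.
\begin{itemize}
\item[$(a)$] If $\mu\geq\mu_\gamma+\eps$, then with probability at least $1-c_0N\exp(-c\eps^2N)$, the pair $\{-M,I\}$ is an ${\bf R}_0$-pair of degree $\pm1$. On this event, the system
$$x\geq0,\quad y\geq0,\quad x\circ y=w,\quad y=Mx+q$$
has a solution for all $(w,q)\in V_+\times V$.
\item[$(b)$] If $\mu\leq\mu_\gamma-\eps$ and $q$ is an independent standard Gaussian vector, then $\mathrm{LCP}(M,q)$ has a solution with probability at most $c_0\exp(-c\eps^2N)$.
\item[$(c)$] If $V=\R^N$, then with probability at least $1-c_0N\exp(-c\eps^2N)$, every Pareto eigenvalue $\lambda$ of $W$ satisfies $|\lambda+\mu_\gamma|<\eps$.
\end{itemize}
\end{theorem}

\begin{pf}
By invariance, we may replace $V_+$ by $UV_+$, with $U$ independent of $W$ and $q$. By homogeneity, we may give $q$ the covariance $I/N$ in $(b)$. Fix an admissible cone $K$, and let $W_E$ be the restriction of $P_EW$ to $E$. We treat two rules at the same time.
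\begin{itemize}
\item[$\bullet$] In the {\it homogeneous case}, $q=0$ and $m=2N$. The vector $x$ runs over the real unit eigenvectors of $W_E$, whose eigenvalues are almost surely distinct. We let $-\nu$ be the eigenvalue and put $\sigma:=1$.
\item[$\bullet$] In the {\it inhomogeneous case}, $m=1$ and $x:=-(\mu I+W_E)^{-1}P_Eq$. We put $\nu:=\mu$ and, when $x\neq0$, $\sigma:=(1+\|x\|^{-2})^{1/2}$.
\end{itemize}
In both cases, $y:=P_{E^\perp}(Wx+q)$ and the rule assigns $z=x-y$ to $E$. The second rule is the solution rule of $\{-M,I\}$. By construction,
\begin{equation}\label{lin}
y=\nu x+Wx+q.
\end{equation}
We claim that, outside an event of probability at most $c_0m\exp(-c\eta^2N)$, every active pair satisfies
\begin{equation}\label{balance}
\nu=\frac1{\sqrt2}\Big(\sigma+\frac\gamma\sigma\Big)+O(\eta\sigma).
\end{equation}

Outside an $\eta$-rare event, $\|W\|\leq6$, $\|q\|\leq2$, and $|\tau(W)|\leq\eta$. Here we use (F1) and the standard bound $\Ex\|G\|\leq2\sqrt N$. Apply Proposition \ref{key}$(b)$ conditionally on $(W,q)$, with $Q=W/6$ and $p=q/2$. We may then assume that every active pair has $|\dim E-N/2|\leq\eta N$ and
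\begin{equation}\label{first}
\ip{u+v}{W(u+v)}=O(\eta),\qquad\ip{u+v}q=O(\eta).
\end{equation}

Now fix a subspace $E$ of such a dimension and an index $i$. Condition on $W_E$ and $P_Eq$, which determine $x$ and $\sigma$. The vectors
$$h:=\frac y{\sigma\|x\|}\quad\mbox{and}\quad h':=P_{E^\perp}W^*u$$
are jointly Gaussian and centered in $E^\perp$. Each has covariance $I/N$, and their cross-covariance is $\gamma I/(\sigma N)$. So $h'-(\gamma/\sigma)h$ is independent of $h$ and has covariance at most $I/N$. The block $W_{E^\perp}$ is also independent of $h$. Since $v=h/\|h\|$ and $\ip u{Wv}=\ip{h'}v$, outside an $\eta$-rare event we have
\begin{equation}\label{second}
\|h\|=\frac1{\sqrt2}+O(\eta),\qquad\ip u{Wv}=\frac\gamma{\sqrt2\,\sigma}+O(\eta),\qquad\ip v{Wv}=O(\eta).
\end{equation}
This event depends only on $W$, $q$, $E$, and $i$. By Proposition \ref{key}$(a)$, the expected number of active pairs of such dimensions that violate (\ref{second}) is at most $c_0m\exp(-c\eta^2N)$.

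Take the inner product of (\ref{lin}) with $u+v$ and divide by $\|x\|$. This gives
$$\sigma\|h\|=\nu+\ip{u+v}{W(u+v)}-\ip u{Wv}-\ip v{Wv}+\frac{\ip{u+v}q}{\|x\|}.$$
As $1/\|x\|\leq\sigma$, the estimates (\ref{first}) and (\ref{second}) yield (\ref{balance}). From here on, $\eta$ is a sufficiently small absolute multiple of $\eps$.

Consider the homogeneous case. By invariance, the eigenvectors of $W_E$ almost surely avoid any given hyperplane of $E$, and given $x$, the vector $y$ is a nondegenerate Gaussian vector in $E^\perp$. So almost surely no candidate lies on the boundary of its cell. Hence (\ref{balance}) shows that, with probability at least $1-c_0N\exp(-c\eps^2N)$,
\begin{equation}\label{spectrum}
(\nu I+W)\Pi_{UK}z=\Pi_{UK}z-z,\quad z\neq0\quad\Longrightarrow\quad|\nu-\mu_\gamma|<\eps.
\end{equation}

$(c)$ The cone $K=\R^N_+$ is admissible, and (\ref{spectrum}) is the assertion.

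$(a)$ Suppose that (\ref{spectrum}) holds for $K=K_j$. Increase $\nu$ from $\mu$ until $\nu I+W$ is positive definite, and then join this transformation to $I$ by a segment. Along this path, the associated map $\Phi_{UK_j}$ vanishes only at the origin, and at the end it is $z\mapsto-z$. So $\Phi_{UK_j}$ has index $\pm1$ for the pair $\{-M,I\}$. Almost surely, $M$ is invertible and not skew-adjoint, and so $\{-MU,U\}$ is an ${\bf R}_0$-pair by Proposition \ref{generic}. We let $j\to\infty$ as at the end of the proof of Theorem \ref{exist}, and apply Proposition \ref{normal} and \cite[Theorem 1]{CGT}.

$(b)$ For $\sigma\geq1$, we have
$$\sigma+\frac\gamma\sigma-(1+\gamma)=(\sigma-1)\Big(1-\frac\gamma\sigma\Big)\geq0.$$
So (\ref{balance}) implies $\mu\geq\mu_\gamma-O(\eta)$ when $\sigma\leq6$. When $\sigma>6$, it implies $\mu\geq(\sigma-1)/\sqrt2-\sigma/4>2$. Both contradict $\mu\leq\mu_\gamma-\eps$. Hence, for each $K_j$, the solution rule has an active vector with probability at most $c_0\exp(-c\eps^2N)$. Proposition \ref{limit}, applied conditionally on $W$, and Fatou's lemma complete the proof.
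\end{pf}

\noindent{\bf Remarks.} On $\R^N$, the probability in $(b)$ is at least $\Pr(q\geq0)=2^{-N}$, so it is of exponential order in $N$ for fixed $\eps$. In the same setting, invariance under sign changes shows that each of the $2^N$ complementary bases is feasible with probability $2^{-N}$. The expected number of solutions is therefore one for every $\mu$. It follows that, below the threshold, the solvable instances have exponentially many solutions on average. Item $(b)$ also shows that a matrix with independent standard Gaussian entries is a ${\bf Q}$-matrix with exponentially small probability.

\medskip
\noindent{\bf Concluding Remarks.} For a pair in random position, and under the margins and norm bounds of Theorems \ref{exist} and \ref{nonexist}, global solvability is decided by the mean square singular value of a trace-free Cayley transform. For $w=0$, the proofs use no property of $V_+$ other than self-duality. Three questions remain open: the behavior of pairs near the boundary of the mean monotone class, whether the nonexistence statements hold for each fixed nonzero weight, and whether Theorem \ref{gauss} holds for independent entries that are not Gaussian.

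\end{document}
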